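# The Query Complexity of Learning Unions of Tree Patterns with Arbitrary Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura, Ishizaka and Shinohara proved that learning TP^k, the class of unions of at most $k$ first-order terms, takes $\Omega(kn)$ equivalence and membership queries when counterexamples have size at most $n$. We determine the true number, including its leading constant, for deterministic learners with arbitrary hypotheses and unlimited time. Suppose that the alphabet $\Sigma$ has a fixed maximum arity $r\ge2$, that $K=\min\{k,n\}\to\infty$, and that $|\Sigma|>k$ or $\log k=o(n)$. Then the optimal number of queries is
$$(1+o(1))\Bigl(1-\frac1r\Bigr)\,kn\cdot\max_{s\ge2}\frac{\min\{\log_2 k,\ (s-1)\log_2 n\}}{s}=\Theta(kn\log K),$$
whether or not membership queries are available. The same formula gives the VC-dimension and the optimal mistake bound on examples of size at most $n$. The logarithmic factor is caused by repeated variables. Under the same assumptions, we show that with $\rho\,kn\log K$ membership queries, where $2\le\rho\le K^{1/3}$, the optimal number of equivalence queries is $\Theta(kn\log K/\log\rho)$.

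## 1 Introduction

Learning a union of concepts involves two tasks: generalizing examples, and deciding which examples should be generalized together. This paper measures the cost of the second task for TP^k, the class of unions of at most $k$ tree pattern languages.

A *tree pattern* is a first-order term, and it stands for the set of its ground instances. The least general generalization of Plotkin [18] and Reynolds [19] learns one pattern from $O(n)$ counterexamples of size at most $n$. Arimura, Ishizaka and Shinohara [4] extended this method to unions. Over a sufficiently rich alphabet, their polynomial time algorithm asks $O(kn)$ equivalence queries and $O(k^2n\max\{k,n\})$ membership queries. Amoth, Cull and Tadepalli [1] studied both ordered and unordered versions of the problem.

The lower bound in [4] is $\Omega(kn)$. It comes from the VC-dimension through a theorem of Maass and Turán [16], and so it holds for arbitrary hypotheses. We know of no better published bound in that model. The VC-dimension bounds of Arias and Khardon [3] for the wider class of first-order Horn expressions also leave logarithmic factors undecided. If $\Omega(kn)$ were tight, then grouping the examples would cost only a constant factor.

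General results do not settle the question. Taking $k$-fold unions multiplies the VC-dimension [6] and the optimal mistake bound [12] by at most $O(k\log k)$, which gives $O(kn\log k)$ for TP^k. The factor $\log k$ is necessary for a random class of Eisenstat and Angluin [11] and for halfspaces in dimension at least four [9]. It is not necessary for tree patterns without repeated variables (Theorem 4 below).

We show that repeated variables do force a logarithmic factor, and we compute it. Put $K=\min\{k,n\}$ and
$$\varphi_s=\frac{\min\{\log k,\ (s-1)\log n\}}{s},\qquad \varphi=\max_{s\ge2}\varphi_s ,$$
where $s$ is an integer and logarithms are binary. Suppose that the maximum arity $r\ge2$ is fixed, that $K\to\infty$, and that either $|\Sigma|>k$, as in [4], or $\log k=o(n)$. Our main result is that $(1+o(1))(1-1/r)kn\varphi$ queries are necessary and sufficient for deterministic learning with arbitrary hypotheses. The upper bound uses equivalence queries only. The lower bound holds even if the learner may also ask any yes/no question about the target.

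We always have $\frac12\log K\le\varphi\le\log K$. As $k$ grows, $\varphi$ alternately rises and stays level. In the following table, the maximizing $s$ is the number of occurrences of each repeated variable in the hardest targets.

| range of $k$ | $k\le n$ | $n$ to $n^{3/2}$ | $n^{3/2}$ to $n^2$ | $n^2$ to $n^{8/3}$ | $n^{8/3}$ to $n^3$ |
|---|---|---|---|---|---|
| $\varphi$ | $\frac12\log k$ | $\frac12\log n$ | $\frac13\log k$ | $\frac23\log n$ | $\frac14\log k$ |
| $s$ | 2 | 2 | 3 | 3 | 4 |

Although membership queries do not reduce the total asymptotically, they can replace equivalence queries. Our second result gives the rate of exchange under the same assumptions. In particular, the $O(kn)$ equivalence queries of [4] can be achieved with $knK^{\varepsilon}$ membership queries for any fixed $\varepsilon>0$, but not with $knK^{o(1)}$. Our upper bounds count queries only. The algorithm uses weighted votes of unions as hypotheses, and it does not run in polynomial time.

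Section 2 fixes the notation and the model. Section 3 proves the upper bounds. Section 4 constructs the hard unions and proves the main theorem. Section 5 proves the trade-off between the two types of queries, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Tree patterns and frames

Let $\Sigma$ be a finite ranked alphabet of maximum arity $r\ge2$. Fix a constant $a\in\Sigma$ and a symbol $f\in\Sigma$ of arity $r$. Put $\bar a=f(a,\ldots,a)$ and $\alpha=1-1/r$. We write $[m]$ for $\{1,\ldots,m\}$.

A *tree pattern* is a term over $\Sigma$ and a set of variables. It is *ground* if no variable occurs in it. The *size* $|w|$ of a ground term $w$ is its number of nodes. A ground term of size at most $n$ has at most $\alpha n+1$ leaves.

We write $p\preceq q$ if $p$ is an instance of $q$, and we identify patterns that differ by a renaming of variables. The least upper bound of $p$ and $q$ under $\preceq$ exists [18, 19] and is written $p\sqcup q$. The set of ground instances of $p$ is $L(p)$. A member $H$ of TP^k is a set of at most $k$ patterns, and $L(H)=\bigcup_{p\in H}L(p)$.

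Asymptotic statements refer to any sequence of triples $(\Sigma,k,n)$ satisfying the following condition.

**(A)** The arity $r$ is fixed, $K=\min\{k,n\}\to\infty$, and $|\Sigma|>k$ or $\log k=o(n)$.

A tree built from $\lceil (P-1)/(r-1)\rceil$ copies of $f$ has at least $P$ leaves. We obtain a *frame with $P$ places* by choosing $P$ of these leaves as places and putting $a$ at the others. When constants fill all places, the size is $P/\alpha+O(1)$.

Under (A) there are $k$ distinct ground terms $t_1,\ldots,t_k$ of size $o(n)$, which we call *tags*. If $|\Sigma|>k$, take the terms $g(a,\ldots,a)$ with $g\in\Sigma$. If $\log k=o(n)$, fill a frame with $\lceil\log k\rceil$ places by $a$ and $\bar a$ in different ways.

### 2.2 The learning problem

We use Angluin's model [2] with unrestricted hypotheses. Let $H_*\in TP^k$ be the target. An *equivalence query* proposes any set of ground terms. The answer is "yes" if this set is $L(H_*)$, and otherwise it is a *counterexample* from the symmetric difference. A *membership query* asks whether a ground term is in $L(H_*)$. A *binary query* is any yes/no question about $H_*$. Membership queries, and the restricted subset and entailment queries of [4], are binary queries.

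A learner is deterministic, knows $\Sigma$, $k$ and $n$, and must identify $L(H_*)$. It *uses at most $Q$ queries* if, for every target and every teacher, it never exceeds $Q$ queries while all counterexamples received have size at most $n$. Neither its time nor the size of its queries is limited.

Let $Q_{\rm eq}(k,n)$ be the least such $Q$ with equivalence queries alone, and $Q_{\rm all}(k,n)$ the least with equivalence and binary queries. Let $VC(k,n)$ be the largest cardinality of a set of ground terms of size at most $n$ that is shattered by TP^k. Clearly $Q_{\rm all}\le Q_{\rm eq}$. Also $VC\le Q_{\rm eq}$, because a teacher can return the elements of a shattered set one by one as counterexamples.

We need the Pippenger–Spencer theorem [17] in the form given by Kahn [14]. A *matching* in a hypergraph is a set of pairwise disjoint edges.

**Proposition 1.** *For every $s\ge2$ and $\delta>0$ there is $\xi>0$ with the following property. If, in an $s$-uniform hypergraph, each vertex lies in at most $D$ edges and each pair of vertices lies in at most $\xi D$ edges, then the edges can be partitioned into at most $(1+\delta)D$ matchings.*

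## 3 Learning Unions by a Weighted Vote

The positions of a variable with $s$ occurrences can be found in two ways. We can guess them from one example, at a cost of about $(s-1)\log n$ bits. Or we can wait for an example that separates this variable from others, and spend $\log k$ bits on guessing which pattern that example belongs to. The algorithm of this section pays the smaller price for each variable.

### 3.1 The learning algorithm

A *marking* of a ground term $w$ gives each node one of the labels *blank*, *new* and *value*, or else a pointer to a node of $w$. Each of the three labels has mass $1/4$, and each pointer has mass $1/(4|w|)$. The mass $\mu(\sigma)$ of a marking $\sigma$ is the product over the nodes, so the masses of all markings sum to $1$.

A marking is *valid* if no non-blank node lies below another, and every pointer leads to a *new* node. A valid marking defines a pattern $w^\sigma$, in which the subtree at each non-blank node is replaced by a variable as follows.

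- Each *new* node gets its own variable, which it shares with the nodes pointing to it.
- The *value* nodes get further variables. Two of them get the same variable exactly when their subtrees in $w$ are equal.

An *expert* is a list $(h_1,\ldots,h_j)$ of $j\le k$ patterns with a weight $\omega>0$. It accepts $L(h_1)\cup\cdots\cup L(h_j)$. Fix a parameter $0<\eta\le1/8$. The expert has the following *children* on a ground term $w$.

- For each $i\le j$, the list with $h_i$ replaced by $h_i\sqcup w$, with weight $\eta\omega/k$.
- If $j<k$, for each valid marking $\sigma$ of $w$, the list with $w^\sigma$ appended, with weight $\eta\omega\mu(\sigma)$.

The children have total weight at most $2\eta\omega$.

The algorithm VOTE in Figure 1 keeps a finite multiset of experts. Here $\mathrm{share}(w)$ is the fraction of the total weight held by the experts that accept $w$. Splitting a mistaken expert into weighted copies is a known technique [5, 8], and the rule for asking membership queries follows Bshouty et al. [7]. The markings are what yields the sharp constant.

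```
Procedure: VOTE(η)
begin
1  start with one expert, the empty list with weight 1;
2  loop
3    if membership queries are enabled and some ground term w
        of size at most n has η ≤ share(w) ≤ 1 − η then
4      ask a membership query for w
5    else
6      ask an equivalence query for { v : share(v) > 1/2 };
7      stop if the answer is "yes"; otherwise let w be the counterexample
8    endif;
9    remove the experts that are wrong on w;
10   if w is positive then add their children on w
11 endloop
end
```

**Fig. 1.** Learning TP^k by a weighted vote.

### 3.2 The number of queries

Assume $n\ge2$, and put
$$\Lambda=k\bigl((\alpha n+1)\varphi+2n+n\log(1/\eta)\bigr).$$

**Lemma 2.** *As long as all counterexamples have size at most $n$, some expert has weight at least $2^{-\Lambda}$.*

*Proof.* Let $x$ be a variable with $s_x$ occurrences in a pattern $p\in H_*$. Call $x$ *light* if $(s_x-1)\log n\le\log k$, and *heavy* otherwise.

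We follow one line of descendants of the initial expert. Each entry $h_i$ of the current descendant will be attached to its own pattern $p\in H_*$, with $h_i\preceq p$. Such an expert is never wrong on a negative term. Suppose that it is wrong on a positive term $w$, and choose $p\in H_*$ with $w\in L(p)$. There are two cases.

(i) No entry is attached to $p$. Then the list has fewer than $k$ entries. We mark $w$ at the variable positions of $p$. Occurrences of heavy variables are marked *value*. The first occurrence of each light variable is marked *new*, and its other occurrences point to the first. All remaining nodes are blank. The pattern $w^\sigma$ is obtained from $p$ by identifying some heavy variables. We follow the child that appends $w^\sigma$, and attach this entry to $p$. The weight is multiplied by at least
$$\eta\,4^{-n}\prod_{x\text{ light}}n^{-(s_x-1)}.$$

(ii) An entry $h_i$ is attached to $p$. We follow the child with $h_i\sqcup w$, which multiplies the weight by $\eta/k$. Since $w\notin L(h_i)$, we have $h_i\prec h_i\sqcup w\preceq p$.

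All patterns between the entry created in (i) and $p$ have the same non-variable nodes. Hence each step (ii) increases the number of distinct variables of the entry. The number of these steps for $p$ is therefore at most the number of heavy variables of $p$. This is at most $n/2$, since a heavy variable occurs at least twice.

Consequently, the steps for $p$ lower the logarithm of the weight by at most
$$2n+n\log(1/\eta)+\sum_x\min\{\log k,(s_x-1)\log n\}.$$
Each summand is at most $s_x\varphi$. The variable occurrences of $p$ correspond to disjoint subtrees of the term $w$ in (i), so $\sum_xs_x\le\alpha n+1$. Summing over at most $k$ patterns proves the lemma. □

**Lemma 3.** *A round with a counterexample multiplies the total weight by at most $1/2+\eta$. If membership queries are enabled and the counterexample has size at most $n$, the factor is at most $3\eta$. A round with a membership query multiplies the total weight by at most $1-\eta/2$.*

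*Proof.* If the wrong experts hold a fraction $x$ of the weight, then the factor is at most $1-x+2\eta x$. In the three cases we have $x\ge1/2$, $x>1-\eta$ and $x\ge\eta$, respectively. □

**Theorem 4.** *VOTE identifies every target in TP^k. As $K\to\infty$, the following hold for every alphabet of maximum arity $r$.*

1. *$Q_{\rm eq}(k,n)\le\alpha kn\varphi+O(kn\log\varphi)$.*
2. *For $2\le\rho\le K$, some learner uses at most $\rho\,kn\log K$ membership queries and $O(kn\log K/\log\rho)$ equivalence queries.*
3. *If no target pattern repeats a variable, then $O(kn)$ equivalence queries suffice.*

*Proof.* For termination, repeat the proof of Lemma 2 with every variable treated as light. The expert that we follow is then replaced at most $k$ times. So in any run, whatever the sizes of the counterexamples, the total weight stays above some positive number. By Lemma 3 the run is finite.

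For (1), disable membership queries and take $\eta=1/\lceil\varphi\rceil$. By Lemmas 2 and 3, there are at most $\Lambda/(1-\log(1+2\eta))$ counterexamples. This gives the stated bound.

For (2), part (1) suffices when $\rho<48$. Otherwise enable membership queries and take $\eta=6/\rho$. Then $\Lambda\le3kn\log K$ for large $K$. There are at most $2\Lambda/\eta\le\rho\,kn\log K$ membership queries and at most $\Lambda/\log(\rho/18)$ counterexamples.

For (3), disable membership queries and take $\eta=1/8$. All $s_x$ equal $1$, so the proof of Lemma 2 gives an expert of weight at least $2^{-k(2n+3)}$. □

## 4 A Matching Lower Bound

The idea is easiest to see for $s=2$. Regard some places of a frame as the vertices of a graph. A pattern can hold a matching of this graph by using one variable for each edge. It can also hold a bit string in a few further places. A single ground term then asks whether the pattern holding a given edge has a $1$ at a given position of its string. Each edge can thus store nearly $\log k$ bits, through the choice of the pattern that holds it. Littlestone [15] reads the bits of an index in a similar way in his lower bound for disjunctions.

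The difficulty is that *every* assignment of bits must be realized, with almost no waste. Many edges at one vertex may demand the same string, and they cannot share a pattern. We overcome this by letting different edges read different parts of the string.

### 4.1 Storing a table in matchings

Fix $s\ge2$ and $0<\delta<1/16$. For a large prime $b$, put
$$\nu=\lfloor(1-\delta)\log b\rfloor,\quad \theta=b/2^\nu\ge b^\delta,\quad B=\lceil\log^2b\rceil,\quad k_0=\lfloor(1+\delta)^sb^{s-1}\rfloor .$$

We define a hypergraph $\mathcal E$ on the vertex set $[B]\times[s]\times\mathbb F_b$. For each $\beta\in[B]$ and each polynomial $\pi$ over $\mathbb F_b$ of degree less than $s$, it has the edge
$$e=\{(\beta,i,\pi(i)):i\in[s]\}.$$
Thus there are $Bsb$ vertices and $Bb^s$ edges. The *addresses* of $e$ are $\gamma_j(e)=\pi(s+j)$ for $j\in[s-1]$. A *key* is a function $[s-1]\times\mathbb F_b\to\{0,1\}^\nu$.

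**Lemma 5.** *Let $b$ be sufficiently large. For every function $\tau:\mathcal E\times[s-1]\to\{0,1\}^\nu$, there are a partition of $\mathcal E$ into possibly empty matchings $M_1,\ldots,M_{k_0}$ and keys $\kappa_1,\ldots,\kappa_{k_0}$ such that*
$$\tau(e,j)=\kappa_c(j,\gamma_j(e))\qquad\text{for all }c\in[k_0],\ e\in M_c,\ j\in[s-1].$$

*Proof.* Choose a key $R$ uniformly at random. The *class* of an edge $e$ is the vector $\chi(e)$ with coordinates
$$\chi_j(e)=\tau(e,j)\oplus R(j,\gamma_j(e))\qquad(j\in[s-1]).$$

*Claim.* Let $j_0\in\{0,1\}$, and let $X$ be a set of edges on which $e\mapsto(\gamma_j(e))_{j>j_0}$ is injective. Then, except with probability at most $sb^{s-1}\exp(-\delta^2\theta/3)$, each class contains at most $((1+\delta)\theta)^{s-1-j_0}$ edges of $X$.

For $j_0\le j\le s-1$, let $Y_j$ be the largest number of edges of $X$ that agree in all $\chi_i$ with $j_0<i\le j$ and in all $\gamma_i$ with $i>j$. Then $Y_{j_0}\le1$, and $Y_{s-1}$ bounds the number of edges of $X$ in any class.

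Let $j>j_0$. Condition on the values $R(i,\cdot)$ for $i<j$, and suppose that $Y_{j-1}\le A$. Fix one of the at most $b^{s-1}$ choices of values in the definition of $Y_j$. The number of edges with these values is $\sum_{\gamma\in\mathbb F_b}U_\gamma$, where $U_\gamma$ counts those with $\gamma_j(e)=\gamma$.

The variable $U_\gamma$ depends only on $R(j,\gamma)$, lies in $[0,A]$, and has mean at most $A/2^\nu$. So the summands are independent, and their total mean is at most $A\theta$. By the Chernoff bound, the sum exceeds $(1+\delta)A\theta$ with probability at most $\exp(-\delta^2\theta/3)$. A union bound and induction on $j$ prove the claim.

A polynomial of degree less than $s$ is determined by any $s$ of its values. Hence the claim applies with $j_0=0$ to the edges through one vertex, and with $j_0=1$ to the edges through two distinct vertices. There are at most $(Bsb)^2$ such sets, and $\theta\ge b^\delta$. So some $R$ works for all of them.

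For this $R$, put $D=((1+\delta)\theta)^{s-1}$. Within each class, a vertex lies in at most $D$ edges, and a pair of vertices lies in at most $D/\theta$ edges. Since $\theta\to\infty$, Proposition 1 splits each class into at most $(1+\delta)D$ matchings. The total number of matchings is at most
$$2^{\nu(s-1)}(1+\delta)D=(1+\delta)^sb^{s-1}.$$
A matching in the class $(z_1,\ldots,z_{s-1})$ receives the key $\kappa(j,\gamma)=z_j\oplus R(j,\gamma)$. This key has the required property. □

### 4.2 Storing a table in a union

We use a code $C:\{0,1\}^\nu\to\{0,1\}^m$, with $m=O(\nu)$, such that $C(z)$ begins with $z$ and any two codewords differ in at least $(1/2-\delta)m$ positions. To obtain it, take a Gilbert–Varshamov code of relative distance $(1-\delta)/2$ whose length is $O(\nu)$ and at least $\nu/\delta$, and prefix each codeword with its message.

**Lemma 6.** *Assume (A), and fix $s$ and $\delta$. There are integers $N$ and $\nu\to\infty$ with*
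$$N\nu=(1+o(1))\,(1-\delta)^2(1+\delta)^{-s}\,\alpha kn\varphi_s,$$
*and ground terms $w_{i,u}$ $(i\in[N],\,u\in[m])$ of size at most $n$, with the following property. For every table $\tau\in(\{0,1\}^\nu)^N$ there is $H_\tau\in TP^k$ such that*
$$w_{i,u}\in L(H_\tau)\iff C(\tau_i)_u=1 .$$

*Proof.* Let $b$ be a prime between $x/2$ and $x$, where $x=\min\{k^{1/(s-1)},n\}^{1-\delta}$. Then $b\to\infty$ and $k_0=o(k)$. Put $G=\lfloor k/k_0\rfloor$.

A *module* consists of a *vertex place* for each vertex of $\mathcal E$ and a *code place* for each triple $(j,\gamma,u)\in[s-1]\times\mathbb F_b\times[m]$. Since $m=o(B)$, its number of places is
$$W=Bsb+(s-1)bm=(1+o(1))Bsb=o(n).$$
We use a frame with one tag place and $J$ modules, where $J$ is chosen below.

The indices $i$ are the tuples $(g,l,e,j)\in[G]\times[J]\times\mathcal E\times[s-1]$. The term $w_{i,u}$ has the tag $t_g$. In module $l$, it has $\bar a$ at the $s$ vertex places of $e$ and at the code place $(j,\gamma_j(e),u)$. All other places hold $a$.

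The size of this term is $JW/\alpha+o(n)$. So we can take $J=(1-o(1))\alpha n/W$ and keep all sizes at most $n$. Then
$$N=GJBb^s(s-1)=(1+o(1))(1+\delta)^{-s}\,\alpha kn\,\frac{s-1}{s}.$$
Also $(s-1)\nu=(1+o(1))(1-\delta)^2\min\{\log k,(s-1)\log n\}$. Together these give the formula for $N\nu$.

Given $\tau$, apply Lemma 5 to the part of $\tau$ belonging to each pair $(g,l)$. This gives matchings $M_c^{g,l}$ and keys $\kappa_c^{g,l}$. For $g\in[G]$ and $c\in[k_0]$, let the pattern $p_{g,c}$ have the tag $t_g$, and fill each module $l$ as follows.

- Each edge of $M_c^{g,l}$ gets its own variable, which is put at the $s$ places of that edge.
- The code place $(j,\gamma,u)$ gets its own variable if $C(\kappa_c^{g,l}(j,\gamma))_u=1$.
- All other places hold $a$.

Different modules use different variables. Let $H_\tau$ consist of these $Gk_0\le k$ patterns.

Let $i=(g,l,e,j)$. Only a pattern with the tag $t_g$ can match $w_{i,u}$. Suppose that $p_{g,c}$ does. Then every place holding $\bar a$ is a variable place of $p_{g,c}$. So some edge of $M_c^{g,l}$ meets $e$. Its variable takes the value $\bar a$ at all of its $s$ places, and therefore this edge is $e$. It follows that $e\in M_c^{g,l}$ and $C(\kappa_c^{g,l}(j,\gamma_j(e)))_u=1$.

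Conversely, these two conditions give a match: substitute $\bar a$ for the two variables concerned and $a$ for all others. Exactly one $c$ satisfies $e\in M_c^{g,l}$, and for this $c$ we have $\kappa_c^{g,l}(j,\gamma_j(e))=\tau_i$. □

### 4.3 The adversary

The general bound of [16] loses a constant factor in passing from the VC-dimension to the number of queries. The code lets us avoid this loss. Our adversary fixes every entry that has become too predictable, which is a simple form of the density-restoring method of Göös et al. [13].

**Lemma 7.** *With the parameters of Lemma 6,*
$$Q_{\rm all}(k,n)\ge\frac{N(\nu-\log(1/\delta))}{1-\log(1-2\sqrt\delta)} .$$

*Proof.* The adversary keeps a set $V$ of tables consistent with its answers. Initially $V$ contains all $2^{N\nu}$ tables. At the start and after each answer, it applies the following rule as long as possible: if an entry $\tau_i$ is not constant on $V$ but takes some value with frequency at least $\delta$, restrict $V$ to that value. During the whole run, the rule is applied at most once for each $i$.

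Suppose that $|V|\ge2$ after this step. Distinct tables give distinct languages, so the learner must ask another query. A binary query receives the answer that keeps at least half of $V$.

For an equivalence query, choose an entry $i$ that is not constant on $V$. Two independent uniform members of $V$ differ at $i$ with probability more than $1-\delta$. Let $x_u$ be the fraction of $V$ with $C(\tau_i)_u=1$. By the distance of the code,
$$\frac1m\sum_{u=1}^m2x_u(1-x_u)\ge(1-\delta)\Bigl(\frac12-\delta\Bigr)\ge\frac12-2\delta .$$
Hence $|x_u-1/2|\le\sqrt\delta$ for some $u$. The adversary returns $w_{i,u}$ and keeps the tables whose unions disagree with the hypothesis on this term. They form a fraction at least $1/2-\sqrt\delta$ of $V$.

After $T$ queries we therefore have $|V|\ge2^{N\nu}\delta^N(1/2-\sqrt\delta)^T$. The learner can finish only when $|V|=1$, and the bound follows. □

**Theorem 8.** *Under (A), each of $VC(k,n)$, $Q_{\rm all}(k,n)$ and $Q_{\rm eq}(k,n)$ equals*
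$$(1+o(1))\Bigl(1-\frac1r\Bigr)kn\cdot\max_{s\ge2}\frac{\min\{\log k,\ (s-1)\log n\}}{s}.$$
*So does the optimal total number of equivalence and membership queries.*

*Proof.* The upper bounds follow from Theorem 4(1).

The $N\nu$ terms $w_{i,u}$ with $u\le\nu$ are shattered, because $C(z)$ begins with $z$. Thus $VC\ge N\nu$. We apply this bound and Lemma 7 with $s$ and $\delta$ fixed, and then let $\delta$ tend to $0$. For each fixed $s$, this shows that both $VC$ and $Q_{\rm all}$ are at least $(1-o(1))\alpha kn\varphi_s$.

It remains to allow the maximizing $s$ to grow. For $s>S\ge2$ we have
$$\varphi_s\le\min\{(\log k)/S,\ \log n\}\le\frac{S}{S-1}\,\varphi_S .$$
Therefore $\max_{2\le s\le S}\varphi_s\ge(1-1/S)\varphi$. Since $S$ is an arbitrary constant, the lower bounds follow. The last quantity in the theorem lies between $Q_{\rm all}$ and $Q_{\rm eq}$. □

The patterns in $H_\tau$ have at most $n$ nodes. So the lower bounds also hold for unions of patterns of size at most $n$, the class used in the proof of [4, Theorem 11].

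**Corollary 9.** *Under (A), the following hold for examples of size at most $n$.*

1. *The optimal deterministic mistake bound for predicting TP^k is $(1+o(1))\alpha kn\varphi$.*
2. *PAC-learning TP^k from random examples, with error $\epsilon\le1/8$ and confidence $0.99$, requires $\Omega(kn\log K/\epsilon)$ examples.*
3. *Deterministic learning of programs of at most $k$ unit clauses from entailment requires $(1-o(1))\alpha kn\varphi$ queries, even with a single unary predicate.*

*Proof.* The optimal mistake bound lies between $VC$ and $Q_{\rm eq}$ [15]. A class of VC-dimension $d\ge2$ requires $\Omega(d/\epsilon)$ examples for the stated parameters [10]. For (3), use the construction for size $n-1$ and put the predicate on top of every pattern and term. Entailment of a ground atom is then membership, and every other entailment query is a binary query. □

## 5 Replacing Equivalence Queries with Membership Queries

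In this section we show that Theorem 4(2) is optimal for $\rho\le K^{1/3}$. The unions of Section 4 do not serve this purpose, since membership queries can read their tables bit by bit. Instead, we build the target during the run, so that each membership query reveals very little.

Assume (A). For an integer $q$ with $16\le q\le K$, put
$$d=\lfloor\log K/\log q\rfloor,\qquad k_1=q^d\le K,\qquad G=\lfloor k/k_1\rfloor,\qquad \ell=\lfloor n/4\rfloor .$$
The frame has a tag place, $\ell$ *main places*, and $d$ *digit groups* of $\lceil\log(q+1)\rceil$ places each. In each digit group, fix distinct nonempty sets of places $A(1),\ldots,A(q)$. A term that has a tag, $O(\log K)$ copies of $\bar a$, and $a$ elsewhere has size at most $n/2+o(n)\le n$.

For $g\in[G]$ and $z\in[q]^d$, the adversary keeps a family $M_{g,z}$ of disjoint 6-element sets of main places. Initially all these families are empty. They define patterns $p_{g,z}$ as follows.

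- The tag is $t_g$.
- In digit group $i$, one variable $y_i$ fills the places of $A(z_i)$.
- For each $e\in M_{g,z}$, one variable $x_e$ fills the places of $e$.
- All other places hold $a$.

Let $H\in TP^k$ be the set of these patterns. Adding a set to a family only enlarges $L(H)$. For a ground instance $w$ of the frame, let $S(w)$ be the set of main places that do not hold $a$. If $w\in L(p_{g,z})$, then $S(w)$ is a union of members of $M_{g,z}$.

Every membership answer and every counterexample labels one term as positive or negative. We call the adversary's state *sound* if the following conditions hold.

- **(I1)** $H$ agrees with all labels given so far.
- **(I2)** For each $g$ and all $z\ne z'$, no nonempty set is both a union of members of $M_{g,z}$ and a union of members of $M_{g,z'}$.

A tag is *crowded* if more than $n^4$ terms with that tag have been labelled negative.

**Lemma 10.** *Let $n$ be large. Suppose that the state is sound, that $t_g$ is not crowded, and that $\sum_z|M_{g,z}|\le k_1\ell/144$. Then there are a 6-element set $e$ of main places and a set $Z_0\subseteq[q]^d$ with $|Z_0|\ge k_1/2$ such that, for every $z\in Z_0$, the set $e$ is disjoint from $\bigcup M_{g,z}$ and adding $e$ to $M_{g,z}$ gives a sound state.*

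*Proof.* A random 6-element set meets $\bigcup M_{g,z}$ with probability at most $36|M_{g,z}|/\ell$. So the expected number of $z$ for which this happens is at most $k_1/4$. By Markov's inequality, at least $\frac12\binom{\ell}{6}$ sets $e$ are disjoint from $\bigcup M_{g,z}$ for at least half of the $z$. We now count the sets $e$ that destroy soundness when added to some family $M_{g,z}$ from whose members they are disjoint.

Condition (I1) can fail only if a negative term $w$ with the tag $t_g$ becomes positive. In that case $x_e$ takes a value other than $a$, and so $e=S(w)\setminus\bigcup M_{g,z}$. This excludes at most $n^4k_1\le n^5$ sets.

Suppose that (I2) fails. Then $e\cup\bigcup X=\bigcup Y$ for some $X\subseteq M_{g,z}$ and $Y\subseteq M_{g,z'}$ with $z'\neq z$. Consider the bipartite graph that joins intersecting members of $M_{g,z}$ and $M_{g,z'}$. Since $e$ avoids $\bigcup M_{g,z}$, the set $X\cup Y$ is a nonempty union of connected components of this graph.

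Take one of these components, with sides $X'\subseteq X$ and $Y'\subseteq Y$. Then $\bigcup X'\subseteq\bigcup Y'$, and the difference $\bigcup Y'\setminus\bigcup X'$ is contained in $e$. The size of the difference is divisible by $6$, and it is nonzero by (I2) for the present state. Hence the difference equals $e$. Thus $e$ is determined by $z$, $z'$ and a component. This excludes at most $k_1^2n\le n^3$ sets.

For large $n$ we have $\frac12\binom{\ell}{6}>n^5+n^3$, so a suitable $e$ remains. □

For $z\in Z_0$, let $H_z$ be the union obtained from $H$ by adding $e$ to $M_{g,z}$. A *phase* is the part of the run during which the adversary decides among these unions.

**Lemma 11.** *In the situation of Lemma 10, the adversary can conduct a phase, with counterexamples of size at most $n$, so that the learner cannot finish before the phase ends. The phase ends in a sound state with union $H_z$ for some $z\in Z_0$. If it contains $E'$ equivalence queries and $Q'$ membership queries, then*
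$$E'+\frac{2Q'}{\sqrt q\,\log q}\ge\frac d4 .$$

*Proof.* Let $v_{i,c}$ be the term with the tag $t_g$ that has $\bar a$ on $e$ and on the set $A(c)$ of digit group $i$, and $a$ elsewhere. Since $H_z$ satisfies (I2), only its enlarged pattern can match this term. Therefore $v_{i,c}\in L(H_z)$ if and only if $z_i=c$. In particular, the languages $L(H_z)$ are distinct.

The adversary keeps a set $Z\subseteq Z_0$, initially $Z_0$, such that every $H_z$ with $z\in Z$ agrees with all labels. Whenever a digit that is not constant on $Z$ takes some value with frequency at least $q^{-1/2}$, it restricts $Z$ to that value. This happens at most $d$ times. The phase ends when $|Z|=1$. Until then the learner cannot finish, and its queries are answered as follows.

For an equivalence query, choose a digit $i$ that is not constant on $Z$, and let $c$ be its most frequent value. The frequency of $c$ lies between $1/q$ and $q^{-1/2}$. Return $v_{i,c}$, and keep those $z$ for which $H_z$ disagrees with the hypothesis on this term. At least a fraction $1/q$ of $Z$ remains.

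For a membership query $w$, answer "yes" if $w\in L(H_z)$ for all $z\in Z$. Otherwise answer "no" and delete those $z$ with $w\in L(H_z)$. We claim that the deleted elements agree in some digit that is not constant on $Z$. They then form less than a fraction $q^{-1/2}$ of $Z$.

To prove the claim, suppose that $z$ is deleted and $z'$ remains. Then $w\notin L(H)$. So $w$ matches the enlarged pattern of $H_z$, and $S(w)$ consists of $e$ and some members of $M_{g,z}$. There are two cases.

(i) $S(w)\ne e$. By (I2) applied to $S(w)\setminus e$, only $z$ is deleted. Any digit that is not constant on $Z$ will do.

(ii) $S(w)=e$. Then the tag and the main places of $w$ also fit the enlarged pattern of $H_{z'}$. So some digit group $i$ of $w$ fits $z_i$ but not $z'_i$. This group does not consist of $a$ alone, and hence it fits no value other than $z_i$. Thus all deleted elements agree in digit $i$, which is not constant on $Z$.

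This proves the claim. At the end of the phase we have
$$1\ge\tfrac12\,q^d\cdot q^{-d/2}\cdot q^{-E'}\,(1-q^{-1/2})^{Q'} .$$
Since $1-x\ge4^{-x}$ for $0\le x\le1/2$, taking logarithms gives
$$E'+\frac{2Q'}{\sqrt q\log q}\ge\frac d2-\frac1{\log q}\ge\frac d4.\qquad\square$$

**Theorem 12.** *Assume (A), and let $2\le\rho\le K^{1/3}$. Among learners for TP^k that use at most $\rho\,kn\log K$ membership queries, the optimal number of equivalence queries is*
$$\Theta\Bigl(\frac{kn\log K}{\log\rho}\Bigr).$$

*Proof.* The upper bound is Theorem 4(2). For the lower bound, put $c_0=1/19200$ and $q=\lceil(4\rho/c_0)^2\rceil$. For large $K$ we have $16\le q\le K$. Consider a learner that uses at most $E$ equivalence queries and at most $Q\le\rho\,kn\log K$ membership queries. We may assume that $E\le kn\log K$. Then $E+Q\le kn^2$ for large $K$.

The initial state is sound. The adversary treats the tags in order. For each tag it conducts $\lfloor k_1\ell/144\rfloor\ge k_1n/600$ phases, except that it moves on if the tag is crowded when a phase is due to begin. Lemmas 10 and 11 apply to all these phases.

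At most $(E+Q)/n^4\le k/n^2$ tags ever become crowded, while $G\ge k/(2k_1)\ge k/(2n)$. So at least $G/2$ tags receive all their phases, and there are at least $kn/2400$ phases in total. Summing the inequality of Lemma 11 and using $d\ge\log K/(2\log q)$, we obtain
$$E+\frac{2Q}{\sqrt q\,\log q}\ge c_0\,\frac{kn\log K}{\log q}.$$
By the choice of $q$, the second term on the left is at most half of the right side. Since $\log q=O(\log\rho)$, the theorem follows. □

**Corollary 13.** *Under (A), for every fixed $\varepsilon>0$, TP^k can be learned with $O(kn)$ equivalence queries and at most $knK^\varepsilon$ membership queries. Every learner that uses only $knK^{o(1)}$ membership queries needs $\omega(kn)$ equivalence queries.*

*Proof.* Apply Theorem 12, first with $\rho=K^{\min\{\varepsilon/2,\,1/3\}}$ and then with $\rho=K^{o(1)}$. □

## 6 Concluding Remarks

Under condition (A), the lower bound $\Omega(kn)$ of [4] can be raised to $(1-o(1))(1-1/r)kn\varphi$, and for arbitrary hypotheses it can be raised no further. The leading term depends on the alphabet only through its maximum arity. The logarithmic factor is absent when every variable occurs once, and it is already present when every variable occurs at most twice.

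Our lower bounds apply in particular to polynomial time learners and to learners whose hypotheses lie in TP^k. Our upper bounds do not, because VOTE keeps exponentially many experts and proposes their weighted vote. We do not know whether a polynomial time learner, with hypotheses of any form, can attain $O(kn\log K)$ queries.
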